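# STRONG SELECTION CONSISTENCY IN HIGH-DIMENSIONAL MIXED FREQUENCY VECTOR AUTOREGRESSIVE MODELS WITH AN UNKNOWN DAMPENING PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chakraborty, Khare and Michailidis (2023) proved strong selection consistency for a spike-and-slab mixed frequency vector autoregression with a fixed dampening parameter, although their method gives this parameter a uniform prior. We analyze the posterior under that prior, for Gaussian lag-one models whose covariance matrices have eigenvalues bounded above and away from zero. Under conditions on the prior odds, the smallest signal and the balance of the signals, we prove selection consistency and an estimation rate without a logarithmic factor. The balance condition cannot be dropped. Given $n$ observations, dimension $p$, row sparsity $b$, and at least $n$ series at each frequency, the sharp order of the smallest signal $s$ recoverable by this posterior is $ns^2\asymp\log p+\min(b,\sqrt n)+n^{1/3}$. Here the inclusion probability is chosen optimally and the other hyperparameters are fixed. Giving each equation its own dampening parameter removes the term $n^{1/3}$, and attains the minimax order when $b=O(\log p)$.

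*Key words and phrases:* Incidental parameters, mixed frequencies, pseudo-likelihood, sharp threshold, spike and slab prior, strong selection consistency.

## 1. Introduction

Macroeconomic panels mix monthly and quarterly indicators. One way to analyze them jointly is to split each monthly series into three quarterly series and fit a vector autoregressive (VAR) model (Ghysels (2016)). The resulting transition matrix is large. Chakraborty, Khare and Michailidis (2023), henceforth CKM, reduce it to a sparse matrix $\mathbf A$ and a scalar $\theta$, which describes how effects are dampened from month to month.

Building on the single-frequency theory of Ghosh, Khare and Michailidis (2021), CKM show that the posterior probability of the true support of $\mathbf A$ tends to one. Their theorem holds $\theta$ fixed, so the posterior factors over the equations. In practice $\theta$ is unknown, and their sampler uses a uniform prior that couples all equations.

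Other sparse methods for mixed frequency data concern a single response (Mogliani and Simoni (2021); Babii, Ghysels and Striaukas (2022); Ghosh, Khare and Michailidis (2023)) or penalize a linearly parametrized VAR (Hecq, Ternes and Wilms (2022)). Zheng (2022) bounds the error of penalized estimators in a sparse VAR with unknown decay parameters. We know of no result on strong selection consistency for the coupled posterior.

We prove such a result, and show that it needs a condition with no counterpart for fixed $\theta$. Informally, the reason is as follows. A coefficient of size $s$ carries information of order $ns^2$ about $\theta$, while integrating it out adds a bias of order one to the score. Many such coefficients therefore move $\theta$ by about $1/(ns^2)$. An equation with a large coefficient then gains about $n/(ns^2)^2$ in log likelihood from a false edge. The prior penalty must exceed this gain and stay below $ns^2$, which requires $ns^2\gtrsim n^{1/3}$.

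Biases of this kind are familiar from incidental parameter problems (Neyman and Scott (1948); Nickell (1981); Berger, Liseo and Wolpert (1999)). Our contribution is to determine their effect on graph selection, with matching upper and lower bounds. We also show that equation-specific dampening removes the cube-root term. This device is a Bayesian analog of the rowwise estimation in Zheng (2022).

Sections 2 and 3 describe the model and the posterior distribution. Section 4 states the assumptions and results. All proofs are in the Supplementary Material that follows it.

## 2. The Mixed Frequency VAR Model

There are $k_1\ge1$ monthly and $k_2$ quarterly variables. Put $k=k_1+k_2$ and $p=3k_1+k_2$. For $i\le k_1$, let $y_i^t\in\mathbb R^3$ hold the three values in quarter $t$, latest first, and set
$$u_i(\theta)=(\theta^2,\theta,1)',\qquad v_i(\theta)=(1,\theta,\theta^2)'.$$
For $i>k_1$, $y_i^t$ is a scalar and $u_i=v_i=1$. Up to the ordering of coordinates, the lag-one model (2.6)–(2.7) of CKM is
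$$y_i^t=u_i(\theta)\sum_{j=1}^k a_{ij}\,v_j(\theta)'y_j^{t-1}+\varepsilon_i^t,\qquad \theta\in[0,1].\tag{2.1}$$
We also write this as $y^t=\mathbf Wy^{t-1}+\varepsilon^t$. The data are $\mathcal Y=(y^0,\dots,y^n)$, and the activity graph $\mathcal G$ is the support of $\mathbf A=(a_{ij})$.

Let $X,E,Y_i,E_i$ have rows $(y^{t-1})',(\varepsilon^t)',(y_i^t)',(\varepsilon_i^t)'$, for $1\le t\le n$. For $a\in\mathbb R^k$, let $B_i(a,\theta)$ be the matrix with $p$ rows whose $j$th block is $a_jv_j(\theta)u_i(\theta)'$. If $a_i$ denotes the $i$th row of $\mathbf A$, then $Y_i=XB_i(a_i,\theta)+E_i$. We call entry $(i,j)$ *dampened* if $\min(i,j)\le k_1$. Only these entries carry information about $\theta$.

## 3. Bayesian Inference

### 3.1. Prior distributions

We use the pseudo-likelihood of CKM, which treats the blocks $\varepsilon_i^t\sim N(0,\Sigma_i)$ as independent. The $\Sigma_i$ have independent inverse-Wishart$(\omega_i,V_i)$ priors, which are inverse-gamma for quarterly variables. Entries of $\mathbf A$ are independently active with probability $q_n\in(0,1)$. An active entry in row $i$ has the slab
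$$N(0,\tau^2\tilde\sigma_i^2),\qquad \tilde\sigma_i^{-2}=u_i(\theta)'\Sigma_i^{-1}u_i(\theta).$$
Here we order the entries of the vector $\boldsymbol\delta$ of CKM to agree with their (2.7).

The hyperparameters $\tau>0$, $\omega_i>0$ and $V_i\succ0$ are fixed and depend only on the frequency. Improper choices such as the default $\omega_i=1$ are allowed. The model size is not capped. We consider three treatments of $\theta$.

- **P1.** The parameter $\theta$ is fixed at its true value.
- **P2.** A common $\theta$ has the Uniform$[0,1]$ prior, as in the method of CKM.
- **P3.** Equation $i$ of (2.1) has its own parameter $\theta_i$, and these have independent Uniform$[0,1]$ priors.

### 3.2. The posterior distribution

Let $m_i(S,\theta)$ be the $i$th factor of the pseudo-likelihood, integrated over $a_i$ and $\Sigma_i$ given that $a_i$ has support $S$. Put $\rho_n=\log\{(1-q_n)/q_n\}$. Under P2, a graph with row supports $S^{(1)},\dots,S^{(k)}$ has (pseudo) posterior probability
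$$\pi(\mathcal G\mid\mathcal Y)\propto\int_0^1\prod_{i=1}^k e^{-\rho_n|S^{(i)}|}\,m_i(S^{(i)},\theta)\,d\theta .$$
Under P3, each factor is integrated separately.

Let $Z=Z_S(\theta)$ have columns $(v_j(\theta)'y_j^{t-1})_{t\le n}$, for $j\in S$. Let $P$ be the diagonal projection that keeps the first coordinate of each variable. Define $n_i=n+\omega_i-1$, $T_i=V_i+Y_i'Y_i$, $H_i=I-Y_iT_i^{-1}Y_i'$, and
$$Q_i(B)=V_i+(Y_i-XB)'(Y_i-XB)+\tau^{-2}B'PB,$$
$$\phi_i(B)=\frac{n_i}2\log|Q_i(B)|,\qquad \Lambda_i(S,\theta)=\frac12\log|I+\tau^2Z'H_iZ|.$$

**Lemma 1.** *Up to a term free of $(S,\theta)$,*
$$\log m_i(S,\theta)=-\Lambda_i(S,\theta)-\min_{a\in\mathbb R^S}\phi_i\{B_i(a,\theta)\}.$$
*Given $(S,\theta)$, the posterior mean of $a_i$ is the unique minimizer. Its posterior covariance is at most $\|T_i\|(n_i-1)^{-1}(\tau^{-2}I+Z'H_iZ)^{-1}$.*

## 4. High-Dimensional Theoretical Results

The data come from a stationary process (2.1) with parameters $(\mathbf A_0,\theta_0)$, transition matrix $\mathbf W_0$ and graph $\mathcal G_0$. The innovations are i.i.d. $N(0,\Sigma_0)$, where $\Sigma_0$ need not be block diagonal. All these quantities, and the dimensions, may depend on $n$.

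Let $S_i$ be the support of row $a_{0i}$, and put
$$b_n=1+\max_i|S_i|,\qquad \delta_n=\sum_i|S_i|,\qquad s_n=1\wedge\min_{a_{0,ij}\ne0}|a_{0,ij}|.$$
Let $d_i$ be the number of nonzero dampened entries in row $i$, and let $r_i$ be their Euclidean norm. Set
$$D_n=\sum_id_i,\qquad \mathcal I_n=\sum_ir_i^2,\qquad M_n=\max_ir_i.$$
The effective penalty per edge is $L_n=\max(\rho_n,0)+\frac12\log n$.

**Assumption A1.** For a constant $\kappa$, $\Sigma_0\succeq\kappa^{-1}I$ and $\Gamma:=\operatorname{Var}(y^t)\preceq\kappa I$.

**Assumption A2.** $\rho_n\ge C_0(b_n+\log p)$.

**Assumption A3.** $ns_n^2\ge C_0L_n$.

**Assumption A4.** $M_n^2D_n^2/(n\mathcal I_n^2)=o(L_n)$, with $0/0=0$.

Here $C_0$ is a sufficiently large constant, depending only on $\kappa$ and the hyperparameters.

**Theorem 1 (Strong Model Selection Consistency).** *Under Assumptions A1–A3, $\pi(\mathcal G_0\mid\mathcal Y)\to1$ in probability in each of the following cases:*

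*(a) under P1;*

*(b) under P2, if Assumption A4 also holds;*

*(c) under P3, even if the true dampening parameters differ between equations.*

Since $\mathcal I_n\ge\max(M_n^2,D_ns_n^2)$,
$$\frac{M_n^2D_n^2}{n\mathcal I_n^2}\le\min\Big(\frac{\delta_n}{ns_n^2},\ \frac{M_n^2}{ns_n^4}\Big).\tag{4.1}$$
Under A1, $M_n$ is bounded. Given A1–A3, Assumption A4 therefore holds if $\delta_n=o(ns_n^2L_n)$, or if $ns_n^4L_n\to\infty$, or if all nonzero coefficients have the same order.

**Theorem 2 (Estimation Consistency Rate).** *In cases (a) and (b) of Theorem 1, for every $K_n\to\infty$, the posterior probability of*
$$\|\mathbf A-\mathbf A_0\|_F+\|\mathbf W-\mathbf W_0\|_F>K_n\sqrt{\delta_n/n}$$
*tends to zero in probability.*

The corresponding rate of CKM, for fixed $\theta$ and bounded temporal dependence, is $\sqrt{\delta_n\log p/n}$. Next, we show that A4 cannot be dropped.

**Theorem 3 (Inconsistency with a Common Dampening Parameter).** *Let $q_n$ be arbitrary. Suppose $s_n$ and integers $N=N_n$ satisfy*
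$$ns_n^2/\log n\to\infty,\qquad N/(ns_n^2L_n)\to\infty,\qquad Ns_n^2\le1.$$
*There are models satisfying A1 with $\kappa=5$, with $p=4N+5$, $\theta_0=1/2$, $b_n=2$ and smallest signal $s_n$, for which $\pi(\mathcal G_0\mid\mathcal Y)\to0$ in probability under P2. In these models, the left side of A4 has order $N/(ns_n^2)$.*

For example, take $\rho_n=\log^2n$, $ns_n^2=\log^3n$ and $N=\lfloor\log^6n\rfloor$. Then A1–A3 hold. The posterior probability of $\mathcal G_0$ tends to one under P1 and P3, and to zero under P2. With the default $q_n=1/p$, failure can occur whenever $(\log n/n)^{1/2}\ll s_n\ll(n\log n)^{-1/4}$.

The last theorem determines what tuning $q_n$ can achieve. Fix $\kappa\ge5$, and let $\bar b_n\ge2$ and $\underline s_n\in(0,1]$. Let $\mathcal C_n$ consist of the models (2.1) of dimensions $(k_1,k_2)$ that satisfy A1, $b_n\le\bar b_n$ and $s_n\ge\underline s_n$. Put
$$\mathcal R_n=\inf_{\mathcal C_n}\mathbb E\,\pi(\mathcal G_0\mid\mathcal Y),\qquad \psi_n^0=\log p+\min(\bar b_n,\sqrt n),\qquad \psi_n=\psi_n^0+n^{1/3}.$$

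**Theorem 4 (Sharp Signal Threshold).** *Suppose $\min(k_1,k_2)\ge n$.*

*(a) If $n\underline s_n^2/\psi_n\to\infty$, then $\mathcal R_n\to1$ under P2 with $\rho_n=C_0\psi_n$.*

*(b) If $n\underline s_n^2/\psi_n\to0$, then $\mathcal R_n\to0$ under P2, for every sequence $q_n$.*

*(c) If $n\underline s_n^2/\psi_n^0\to\infty$, then $\mathcal R_n\to1$ under P3 with $\rho_n=C_0\psi_n^0$. If $n\underline s_n^2=o(\log p)$, the worst-case probability of recovering $\mathcal G_0$ tends to zero for every procedure.*

Thus P3 has the minimax order when $\bar b_n=O(\log p)$. We do not claim that it is optimal for larger $\bar b_n$.

**Remark 1.** The regularity conditions of CKM appear in a supplement that was not available to us. We have therefore stated ours in full, and do not claim that theirs imply them. Their bounds carry an explicit factor for temporal dependence, whereas A1 keeps this dependence bounded.

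The main difficulty in the proofs is that $k$ may be nearly exponential in $n$. An error of order one in each log marginal likelihood is then too large. Lemma S2 bounds these functions by quadratics with no additive error. Lemma S4 shows that all wrong supports together lie below a small multiple of a bound of the same form.

## Supplementary Material

Constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\kappa$ and the hyperparameters. In the proofs of the lemmas and of Theorem 1 they do not depend on $C_0$, which is chosen last. We take $n$ large, write $\langle\cdot,\cdot\rangle$ for the trace inner product, and omit the subscripts $i$ and $n$ when convenient.

### S1. Proof of Lemma 1

We use the change of basis suggested by the slab of CKM. Let $p_i$ be the dimension of $y_i^t$. For $B=B_i(a,\theta)$, we have $B'PB=\|a\|^2uu'$. Hence $m_i(S,\theta)$ is proportional to the integral over $(a,\Sigma)$ of
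$$|\Sigma|^{-(n+\omega+p_i+1)/2}(2\pi\tau^2\tilde\sigma^2)^{-|S|/2}\exp[-\operatorname{tr}\{\Sigma^{-1}Q(B)\}/2].$$
Let $F$ be the identity matrix with its last column replaced by $u$, so that $|F|=1$. Put $\tilde Y=Y(F^{-1})'$ and $\tilde\Sigma=F^{-1}\Sigma(F^{-1})'$, and transform $T$ and $Q$ like $\Sigma$. Partition off the last coordinate. For a quarterly variable, the first block is empty.

Then $\tilde Q_{11}=\tilde T_{11}$ and $|\Sigma|=|\tilde\Sigma_{11}|\tilde\sigma^2$. With $\gamma=\tilde\Sigma_{11}^{-1}\tilde\Sigma_{12}$ and $x=(-a',-\gamma',1)'$,
$$\operatorname{tr}(\Sigma^{-1}Q)=\operatorname{tr}(\tilde\Sigma_{11}^{-1}\tilde T_{11})+\frac{x'\mathcal Mx}{\tilde\sigma^2},\qquad \mathcal M=\begin{pmatrix}Z'Z+\tau^{-2}I&Z'\tilde Y\\ \tilde Y'Z&\tilde T\end{pmatrix}.$$
Let $\mathcal M_0$ be $\mathcal M$ without its last row and column, and let $R=\min_{a,\gamma}x'\mathcal Mx=|\mathcal M|/|\mathcal M_0|$. The change to $(\tilde\Sigma_{11},\gamma,\tilde\sigma^2)$ has Jacobian $|\tilde\Sigma_{11}|$. Integrating over $\tilde\Sigma_{11}$, then $(a,\gamma)$, then $\tilde\sigma^2$ gives
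$$m_i(S,\theta)\propto\tau^{-|S|}|\tilde T_{11}|^{-n_i/2}|\mathcal M_0|^{-1/2}R^{-(n_i+1)/2}.\tag{S1.1}$$
The first claim follows from $|\tilde T_{11}|R=\min_a|Q|$ and $|\mathcal M|=|T|\,|\tau^{-2}I+Z'HZ|$.

Given $\tilde\sigma^2$, the vector $(a,\gamma)$ is Gaussian, centered at the minimizer, with covariance $\tilde\sigma^2\mathcal M_0^{-1}$. The posterior mean of $\tilde\sigma^2$ is $R/(n_i-1)$, and $R\le\|T\|$. Finally, $(\mathcal M_0^{-1})_{aa}\preceq(\mathcal M^{-1})_{aa}=(\tau^{-2}I+Z'HZ)^{-1}$. ∎

### S2. Auxiliary results

#### S2.1. Concentration

Since $\Gamma=\mathbf W_0\Gamma\mathbf W_0'+\Sigma_0$, A1 gives $\|\Gamma^{-1/2}\mathbf W_0\Gamma^{1/2}\|^2\le1-\kappa^{-2}$. Hence $\|\mathbf W_0^j\|\le\kappa(1-\kappa^{-2})^{j/2}$. Writing $B_0=B_i(a_{0i},\theta_0)$, we obtain
$$r_i\le\|a_{0i}\|\le\|B_0\|_F\le C,\qquad b_ns_n^2\le C.\tag{S2.1}$$
Put $\ell=b_n+\log(p\log n)$ and $\eta=\sqrt{\ell/n}$. Under A1–A3,
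$$C_0\ell\le L,\qquad b_nL\le Cn/C_0.\tag{S2.2}$$
Throughout Section S2, we assume A1 and
$$b_n\log(np)\le c_*n\tag{S2.3}$$
for a sufficiently small constant $c_*$. This makes $\eta$ small. By (S2.2), it follows from A1–A3.

Let $\hat\Omega=n^{-1}(X,E)'(X,E)$ and $\Omega=\operatorname{diag}(\Gamma,\Sigma_0)$. The autocovariances of $(y^{t-1},\varepsilon^t)$ decay geometrically. Thus, for a unit vector $v$, the Gaussian vector $z=(X,E)v$ has a covariance matrix of norm at most $C$. The Hanson–Wright inequality (Rudelson and Vershynin (2013)) gives
$$\mathbb P\big(\big|\|z\|^2-\mathbb E\|z\|^2\big|>nt\big)\le2e^{-cn\min(t,t^2)}.$$
As in Basu and Michailidis (2015), we apply this on a $1/4$-net of the sphere, which has at most $9^d$ points in dimension $d$. For $d+x\le n$, a given $d\times d$ principal submatrix of $\hat\Omega-\Omega$ then has norm at most $C\sqrt{(d+x)/n}$, except with probability $2e^{-x}$.

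For a small constant $c_0\ge2c_*$, call a set $J$ of variables *admissible* for row $i$ if $J\supseteq S_i$ and $|J|\le c_0n/\log p$. Union bounds with $x=3\log(p\log n)$ and $x=3c_0n$ show that the following event $\mathcal E$ has probability tending to one.

- (E1) All entries of $\hat\Omega-\Omega$ are $O(\sqrt{\log(p\log n)/n})$.
- (E2) For every $i$, the submatrix of $\hat\Omega-\Omega$ for $(X_{S_i},E_i)$ has norm $O(\eta)$.
- (E3) For every $i$ and admissible $J$, the submatrix of $\hat\Omega$ for $(X_J,E_i)$ has eigenvalues in $[1/(2\kappa),2\kappa]$.

Also, martingale differences are orthogonal, so every nonrandom matrix $K$ satisfies
$$\mathbb E\langle X'E,K\rangle^2=n\operatorname{tr}(K'\Gamma K\Sigma_0)\le Cn\|K\|_F^2.\tag{S2.4}$$

#### S2.2. Global bounds

Fix a row $i$ and write $h=\theta-\theta_0$. Under P3, $\theta_0$ is the true value for this row. Let $a^\circ$ be the dampened part of a vector $a$. Each block $v_ju_i'$ has an entry equal to $1$, and each dampened block has an entry equal to $\theta$. Therefore $\|B(a,\theta)-B(\bar a,\theta_0)\|_F$ is at least $\|a-\bar a\|$, and at least $|h|\|\bar a^\circ\|-\|a-\bar a\|$. As the blocks are bounded and Lipschitz in $\theta$,
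$$\|B(a,\theta)-B(\bar a,\theta_0)\|_F^2\asymp\|a-\bar a\|^2+h^2\|\bar a^\circ\|^2.\tag{S2.5}$$

Define $e_i(J)=n^{-1}\|X_J'E_i\|_F+\sqrt{|S_i|/n}$ and $e_i=e_i(S_i)$. By (E1), (E2) and (S2.4),
$$ne_i(J)^2\le C\ell(1+|J\setminus S_i|)\ \text{ on }\mathcal E,\qquad \mathbb Ee_i^2\le C|S_i|/n.\tag{S2.6}$$

**Lemma S1.** *On $\mathcal E$, the following hold for every admissible $J$ and every $\theta$.*

*(i) For $S\subseteq J$, we have $cnI\preceq Z'HZ\preceq CnI$ and $\Lambda(S,\theta)=\frac12|S|\log n+O(|S|)$. The first two derivatives of $\Lambda(S_i,\cdot)$ are $O(d_i)$.*

*(ii) If the blocks of $B$ vanish outside $J$, then*
$$cn(\|B-B_0\|_F^2\wedge1)-Cne_i(J)^2\le\phi(B)-\phi(B_0)\le Cn\{\|B-B_0\|_F^2+e_i(J)^2\}.$$

*Proof.* (i) We have $a'Z'HZa=\min_x\{\|Za-Y_ix\|^2+x'Vx\}$. Write $Za=X\bar a$, where $\|\bar a\|\asymp\|a\|$. By (E3) and (S2.1),
$$\|Za-Y_ix\|^2\ge cn(\|\bar a-B_0x\|^2+\|x\|^2)\ge cn\|a\|^2.$$
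The upper bound follows from $H\preceq I$. The first two derivatives of $Z'HZ$ have norm $O(n)$, and rank at most $2d_i$ when $S=S_i$. Differentiating the log determinant gives the last claim.

(ii) Put $G=X_J'X_J+\tau^{-2}P_{JJ}$ and $\tilde B=G^{-1}X_J'Y_i$. Then $\tilde B-B_0=G^{-1}(X_J'E_i-\tau^{-2}PB_0)$ has Frobenius norm $O(e_i(J))$, and
$$Q(B)=Q(\tilde B)+(B-\tilde B)'G(B-\tilde B).\tag{S2.7}$$
By (E3) and $Q(\tilde B)\preceq Q(B_0)$, the eigenvalues of $G$ and $Q(\tilde B)$ have order $n$. For $K\succeq0$, $\log(1+\operatorname{tr}K)\le\log|I+K|\le\operatorname{tr}K$. Thus
$$cn(\|B-\tilde B\|_F^2\wedge1)\le\phi(B)-\phi(\tilde B)\le Cn\|B-\tilde B\|_F^2.$$
Apply this to $B$ and $B_0$, and use the triangle inequality. ∎

Let $\hat a_\theta$ be the minimizer in Lemma 1 for $S=S_i$, and put $\hat a=\hat a_{\theta_0}$. Compare $\hat a_\theta$ with $a_{0i}$ in Lemma S1(ii). For a small constant $c_1$, this gives
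$$\|\hat a_\theta-a_{0i}\|\le\|B(\hat a_\theta,\theta)-B_0\|_F\le C(|h|r_i+e_i)\quad\text{if }|h|r_i\le c_1.\tag{S2.8}$$

#### S2.3. The true support

Let $f_i(\theta)=m_i(S_i,\theta)/m_i(S_i,\theta_0)$ and $U_i=(\log f_i)'(\theta_0)$. If $r_i=0$, then $f_i\equiv1$ and $U_i=0$, by Lemma 1.

**Lemma S2.** *There is a constant $C_1$ such that, on $\mathcal E$, every row with $nr_i^2\ge C_1\ell$ satisfies*
$$hU_i-Cnr_i^2h^2\le\log f_i(\theta)\le hU_i-cnr_i^2h^2\quad\text{for all }\theta\in[0,1],$$
*and $|U_i|\le Cnr_ie_i\le Cr_i\sqrt{n\ell}$.*

*Proof.* We work with matrices supported on $S_i$. Put $\bar B=B-\tilde B$. By (S2.7), $\nabla\phi(B)=n_iG\bar BQ(B)^{-1}$, and
$$\nabla^2\phi(B)\Delta=n_iG\Delta Q^{-1}-n_iG\bar BQ^{-1}(\Delta'G\bar B+\bar B'G\Delta)Q^{-1}.$$
Let $\Sigma_{0i}=\operatorname{Var}(\varepsilon_i^t)$ and $\mathcal K\Delta=\Gamma_{S_iS_i}\Delta\Sigma_{0i}^{-1}$. For $\|B-B_0\|_F\le1$, (E2) and the bound $Q(B)\succeq cnI$ give
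$$\|Q(B)/n-\Sigma_{0i}\|+\|\nabla^2\phi(B)/n-\mathcal K\|\le C(\eta+\|B-B_0\|_F).\tag{S2.9}$$
Hence the eigenvalues of the Hessian lie in $[cn,Cn]$ on a ball of constant radius around $B_0$.

Define linear maps $\mathcal Ba=B(a,\theta_0)$ and $\dot{\mathcal B}a=\partial_\theta B(a,\theta_0)$, and let $g=\nabla\phi(\mathcal B\hat a)$. Then $\langle g,\mathcal Ba\rangle=0$ for all $a\in\mathbb R^{S_i}$. By (S2.6) and (S2.8), for large $C_1$,
$$\|g\|_F\le Cne_i\le Cnr_i/\sqrt{C_1},\qquad r_i/2\le\|\hat a^\circ\|\le2r_i.$$
Consequently,
$$\begin{aligned}\langle g,B(a,\theta)-\mathcal B\hat a\rangle&=\langle g,B(a,\theta)-B(a,\theta_0)\rangle\\&=h\langle g,\dot{\mathcal B}\hat a\rangle+O\{nC_1^{-1/2}(h^2r_i^2+|h|r_i\|a-\hat a\|)\}.\end{aligned}$$
If $B(a,\theta)$ lies in the ball, Taylor's formula and (S2.5) now yield
$$\phi\{B(a,\theta)\}-\phi(\mathcal B\hat a)-h\langle g,\dot{\mathcal B}\hat a\rangle\asymp n(\|a-\hat a\|^2+h^2r_i^2).$$

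Suppose $|h|r_i\le c_1$, with $c_1$ small. By (S2.5) and (S2.8), the last display applies to $a=\hat a_\theta$ and to $a=\hat a$. These choices bound the minimum over $a$ from below and from above. The second-order term of $\Lambda(S_i,\cdot)$ is $O(d_ih^2)=O(nr_i^2h^2/C_1)$. This proves the inequalities for such $h$, and identifies
$$U_i=-\langle g,\dot{\mathcal B}\hat a\rangle-\partial_\theta\Lambda(S_i,\theta_0).\tag{S2.10}$$
Since $d_i\le\sqrt{|S_i|\ell}\le nr_ie_i$, the bound on $U_i$ follows.

Suppose $|h|r_i>c_1$. By Lemma S1, (S2.1) and (S2.5), $-\log f_i$ lies between $cnr_i^2h^2-C\ell$ and $Cnr_i^2h^2+C\ell$. Because $\eta$ is small, both $\ell$ and $|hU_i|$ are small fractions of $nr_i^2h^2$. The inequalities hold in this case as well. ∎

We also need a linear expansion under the conditions of Lemma S2. Define
$$\xi=X_{S_i}'E_i\Sigma_{0i}^{-1},\qquad \zeta=(\mathcal B^*\mathcal K\mathcal B)^{-1}\mathcal B^*\xi,\qquad \xi^\perp=\xi-\mathcal K\mathcal B\zeta,$$
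where $\mathcal B^*$ is the adjoint. These are images of $X_{S_i}'E_i$ under nonrandom linear maps of norm $O(1)$. On $\mathcal E$, their norms are $O(n\eta)$. By (S2.9), $\nabla\phi(B_0)=-\xi+O(\ell)$ and
$$g=-\xi+n\mathcal K\mathcal B(\hat a-a_{0i})+O(\ell).$$
Using $\mathcal B^*g=0$, we obtain, in Euclidean norm,
$$\hat a-a_{0i}=\zeta/n+O(\eta^2),\qquad g=-\xi^\perp+O(\ell).\tag{S2.11}$$

**Lemma S3.** *Under A1–A3, the total score $U=\sum_iU_i$ satisfies*
$$|U|\le O_P(\sqrt{n\mathcal I}+D)+C\ell\,\mathcal I/s_n.$$

*Proof.* If $r_i>0$, then $nr_i^2\ge C_0^2\ell$. So Lemma S2 applies, and $\eta\le r_i$. By (S2.10) and (S2.11), on $\mathcal E$,
$$U_i=\langle\xi^\perp,\dot{\mathcal B}a_{0i}\rangle+n^{-1}\langle\xi^\perp,\dot{\mathcal B}\zeta\rangle+O(d_i+\ell r_i).$$
The first term equals $\langle X'E_i,K_i\rangle$ for a nonrandom $K_i$ with $\|K_i\|_F\le Cr_i$. By (S2.4), its sum over $i$ has second moment $O(n\mathcal I)$.

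The second inner product is a sum of $d_i$ products, and each factor has second moment $O(n)$. The second term therefore has absolute mean $O(d_i)$. Finally, $\sum_ir_i\le\mathcal I/s_n$. ∎

#### S2.4. Wrong supports

Define
$$w_i(\theta)=\sum_{S\ne S_i}e^{-\rho(|S|-|S_i|)}\frac{m_i(S,\theta)}{m_i(S_i,\theta_0)}.$$

**Lemma S4.** *Under A1–A3, with probability tending to one, $w_i(\theta)\le\exp(-L/2-cnr_i^2h^2)$ for all $i$ and $\theta$.*

*Proof.* First let $|S|\le n/\rho$. Then $S\cup S_i$ is admissible. By Lemmas 1 and S1, (S2.1), (S2.5) and (S2.6), the logarithm of the summand is at most
$$-L(|S|-|S_i|)-cn(r_i^2h^2+s_n^2|S_i\setminus S|)+C\ell(1+|S\triangle S_i|).$$
By A3 and (S2.2), this is at most $-cnr_i^2h^2-\frac34L|S\triangle S_i|$. These supports therefore contribute at most $2ke^{-3L/4}e^{-cnr_i^2h^2}$.

For $|S|>n/\rho$, we adapt the change of measure used to bound posterior dimension, for example by Castillo, Schmidt-Hieber and van der Vaart (2015). Suppose first that the prior on $\Sigma_i$ is proper. Let $p_{0i}$ be the product over $t$ of the true conditional densities of $y_i^t$ given the whole past.

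At any fixed parameter, the $i$th pseudo-likelihood factor divided by $p_{0i}$ has mean one, by successive conditioning. Thus $\mathbb E\{\int m_i(S,\theta)d\theta/p_{0i}\}=1$. Since $ke^{-\rho}\le e^{-\rho/2}$, Markov's inequality shows that, with probability at least $1-1/n$,
$$\sum_{|S|>n/\rho}e^{-\rho|S|}\int_0^1m_i(S,\theta)\,d\theta\le2nke^{-n/2}p_{0i}\quad\text{for all }i.$$

Two further bounds hold on $\mathcal E$. First, $m_i(S_i,\theta_0)\ge n^{-Cb_n}p_{0i}$. To see this, restrict the integral to $\|a-a_{0i}\|_\infty\le n^{-2}$ and $\|\Sigma-\Sigma_{0i}\|\le n^{-2}$. There the log likelihood changes by $O(1)$, and the prior density is at least $e^{-Cb_n}$.

Second, $\sup_\theta m_i(S,\theta)\le(np)^C\int m_i(S,\theta)d\theta$ for every $S$. Indeed, (S1.1) is a product of powers, with exponents $O(n)$, of $|\tilde T_{11}|$, $|\mathcal M_0|$ and $|\mathcal M|$. These matrices are at least $cI$. Their entries are polynomials in $\theta$ of degree at most four, with coefficients $O(n)$. Hence $|\partial_\theta\log m_i|\le Cn^2p^2$, which gives the bound.

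The large supports thus contribute at most $\exp(Cb_nL-n/2)\le e^{-n/4}$. This bound also holds for an improper prior. By Lemma 1 and $|V|\le\min_a|Q|\le Cn^3$, raising $\omega_i$ by two changes each summand by a factor of at most $n^C$.

Since $L\le n/C_0$ and $r_i\le C$, adding the two contributions proves the lemma. ∎

### S3. Proofs of the consistency results

#### S3.1. Proof of Theorem 1

We work on $\mathcal E$ and the event of Lemma S4. Note that $ke^{-L/4}\to0$.

(a) We have $\pi(\mathcal G_0\mid\mathcal Y)=\prod_i\{1+w_i(\theta_0)\}^{-1}\to1$.

(c) Here $\pi(\mathcal G_0\mid\mathcal Y)=\prod_i(1+\int w_i/\int f_i)^{-1}$. If $r_i=0$, the ratio of integrals is at most $e^{-L/2}$. Otherwise, Lemmas S2 and S4 give
$$\int f_i\ge\frac{e^{-C\sqrt\ell}}{\sqrt n\,r_i},\qquad \int w_i\le\frac{Ce^{-L/2}}{\sqrt n\,r_i}.$$
The first bound comes from an interval of length $1/(\sqrt nr_i)$ adjacent to $\theta_0$. Each ratio is at most $e^{-L/4}$, which proves (c).

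(b) If $\mathcal I=0$, all $f_i$ equal one and Lemma S4 suffices. Suppose $\mathcal I>0$. By Lemma S2, $|hU_i|\le c'nr_i^2h^2+C\ell/c'$ for any $c'>0$. After decreasing $c$, we therefore have
$$f_i\le e^{hU_i-cnr_i^2h^2},\qquad w_i\le e^{-L/4}e^{hU_i-cnr_i^2h^2}.$$
The posterior density of $\theta$ is proportional to $\prod_i(f_i+w_i)$, and
$$e^{hU-Cn\mathcal Ih^2}\le\prod_i(f_i+w_i)\le2e^{hU-cn\mathcal Ih^2}.$$

Put $z=h\sqrt{n\mathcal I}$ and $\sigma=|U|/\sqrt{n\mathcal I}$. The lower bound has integral at least $e^{-\sigma-C}$ over a unit $z$-interval adjacent to zero. The upper bound is at most $2e^{-|z|}$ when $c|z|\ge\sigma+1$. Hence, for any $t_n\to\infty$, the set
$$\Theta_n=\Big\{\theta:\ |h|\le C\Big(\frac{|U|}{n\mathcal I}+\frac{t_n}{\sqrt{n\mathcal I}}\Big)\Big\}$$
has posterior probability at least $1-Ce^{-t_n}$.

Take $t_n\le L^{1/4}$. By Lemma S3, $M^2\le\mathcal I$, A3, A4 and (S2.2),
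$$\sup_{\Theta_n}\sqrt nM|h|\le O_P\Big(t_n+\frac{MD}{\sqrt n\,\mathcal I}\Big)+\frac{C\ell}{\sqrt n\,s_n}\le\{o_P(1)+C/C_0\}\sqrt L.\tag{S3.1}$$
With probability tending to one, uniformly in $i$ and $\theta\in\Theta_n$,
$$w_i/f_i\le\exp(-L/2+C\ell+CnM^2h^2)\le e^{-L/4}.$$
Thus $\pi(\mathcal G_0\mid\theta,\mathcal Y)\ge(1+e^{-L/4})^{-k}\to1$ on $\Theta_n$. ∎

#### S3.2. Proof of Theorem 2

If $\delta_n=0$, the claim follows from Theorem 1. Otherwise, take $t_n=\min(L^{1/4},K_n^{1/2})$. It suffices to consider $\mathcal G=\mathcal G_0$ and, under P2 with $\mathcal I>0$, $\theta\in\Theta_n$.

By (S2.6), $\sum_ie_i^2=O_P(\delta_n/n)$. Lemma S2 and the Cauchy–Schwarz inequality give $|U|=O_P(\sqrt{n\mathcal I\delta_n})$. Hence $h^2\mathcal I=O_P\{(\delta_n+t_n^2)/n\}$ uniformly on $\Theta_n$. In the remaining cases, $h^2\mathcal I=0$.

By (S3.1), the bound (S2.8) applies to every row. Combining it with Lemmas 1 and S1(i) gives
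$$\mathbb E(\|\mathbf A-\mathbf A_0\|_F^2\mid\mathcal G_0,\theta,\mathcal Y)\le C\Big(\frac{\delta_n}n+\sum_ie_i^2+h^2\mathcal I\Big)=O_P(K_n\delta_n/n).$$
By (S2.5), $\|\mathbf W-\mathbf W_0\|_F^2\le C(\|\mathbf A-\mathbf A_0\|_F^2+h^2\mathcal I)$. Markov's inequality completes the proof. ∎

### S4. Proofs of the sharpness results

#### S4.1. A family of counterexamples

Take $\theta_0=1/2$, and write $v(\theta)=(1,\theta,\theta^2)'$ and $v=v(1/2)$. The derivative of $v(\theta)$ at $1/2$ is
$$(0,1,1)'=\lambda v+\mu v_\perp,\qquad \lambda=4/7,\quad \mu=\sqrt{11/7},$$
where $v_\perp$ is a unit vector orthogonal to $v$.

Let $\beta>0$, and let $0\le\nu\le\sqrt n$ and $1\le N\le\beta^{-2}$ be integers. The system consists of $N$ *weak blocks* and one *strong block*, all independent.

A weak block has a monthly white noise $x^t\sim N(0,I_3)$ and quarterly variables
$$g_l^t=\tfrac12g_l^{t-1}+\epsilon_l^t\quad(1\le l\le\nu),\qquad o^t=\beta v'x^{t-1}+\nu^{-1/2}\sum_{l=1}^{\nu}g_l^{t-1}+\epsilon^t.$$
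The sum is absent if $\nu=0$. The $\epsilon_l^t\sim N(0,3/4)$ are independent of all other innovations. Also, $\epsilon^t\sim N(0,1)$ and $\operatorname{Cov}(x^t,\epsilon^t)=v_\perp/2$.

The strong block has a monthly white noise $x_*^t\sim N(0,I_3)$ and a quarterly white noise $g_*^t\sim N(0,1)$, with $\operatorname{Cov}(x_*^t,g_*^t)=v_\perp/2$. It also has the quarterly variable
$$o_*^t=Mv'x_*^{t-1}+\epsilon_*^t,\qquad M=\sqrt N\beta,$$
where $\epsilon_*^t$ is independent standard normal noise.

In each block, the innovation covariance is at least $I/2$ and the stationary covariance is at most $5I$. Thus A1 holds with $\kappa=5$. Moreover, $p=N(\nu+4)+5$, $b_n=\nu+2$, $D=N+1$ and $\mathcal I=2N\beta^2$.

**Proposition S1.** *Let $\Xi=N(1+\beta\nu)^2/(n\beta^2)$. Suppose that*
$$\beta\log n\to0,\qquad n\beta^2/(\nu+\log n)\to\infty,\qquad \Xi/L_n\to\infty.$$
*Then $\pi(\mathcal G_0\mid\mathcal Y)\to0$ in probability under P2. This remains true after adding any number of independent standard white noise series.*

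*Proof.* Let $\mathcal G_1$ be $\mathcal G_0$ with the edge $g_*\to o_*$ added. We show that the posterior odds of $\mathcal G_1$ to $\mathcal G_0$ diverge. Additional series do not affect these odds, so we omit them. Then $p\le n^2$, (S2.3) holds, $\ell=O(\nu+\log n)$ and $\eta=o(\beta)$. We work on $\mathcal E$, where Lemma S2 applies to all rows with $r_i>0$.

*Step 1: the score of a weak block.* Consider the equation for $o$. Let $z,z_\perp,g_l,\epsilon\in\mathbb R^n$ have entries $v'x^{t-1},v_\perp'x^{t-1},g_l^{t-1},\epsilon^t$. At $\theta_0$, $Z=(z,g_1,\dots,g_\nu)$, and the derivative of its first column is $\dot z=\lambda z+\mu z_\perp$.

By (E2), $\|Z'z_\perp\|$ and $|Y_i'z_\perp|$ are $O(n\eta)$. Hence so is $\|Z'Hz_\perp\|$. By Lemma S1(i),
$$\partial_\theta\Lambda(S_i,\theta_0)=\{(\tau^{-2}I+Z'HZ)^{-1}Z'H\dot z\}_1=\lambda+O(\eta).$$

Put $\hat\epsilon=Y_i-Z\hat a$. The first term of (S2.10) is $n_iQ(\mathcal B\hat a)^{-1}\hat a_1\dot z'\hat\epsilon$. Here $\zeta=(z'\epsilon/\|v\|^2,g_1'\epsilon,\dots,g_\nu'\epsilon)'$, and the normal equations give $z'\hat\epsilon=\tau^{-2}\hat a_1$. By (S2.9), (S2.11) and (E1),
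$$n_iQ(\mathcal B\hat a)^{-1}\hat a_1=\beta+\zeta_1/n+O(\beta\eta),$$
$$\dot z'\hat\epsilon=\mu(z_\perp'\epsilon-\Upsilon)+O(\log n+\ell\eta),\qquad \Upsilon=\frac1n\sum_{l=1}^\nu(z_\perp'g_l)(g_l'\epsilon).$$
Also, $\Upsilon=O(\ell)$, $\zeta_1/n=O(\eta)$ and $z_\perp'\epsilon=O(\sqrt{n\log n})$. Multiplying, we obtain
$$U_i=\mu\big(\beta z_\perp'\epsilon+n^{-1}\zeta_1z_\perp'\epsilon-\beta\Upsilon\big)-\lambda+O(\beta\sqrt{\ell\log n}+\beta\log n+\ell\eta).\tag{S4.1}$$
Since $\beta\ell=O(1+\beta\nu)$, $\beta\log n\to0$ and $\eta=o(\beta)$, the remainder is $o(1+\beta\nu)$, uniformly over the blocks.

*Step 2: the total score.* The expressions multiplying $\mu$ in (S4.1) are i.i.d. over the blocks. We compute their unconditional moments. The first term is a martingale. The second has mean zero, because the series $z$ is independent of $(z_\perp,\epsilon)$.

For the third, $\mathbb E(v_\perp'x^{t-1}\epsilon^{t'})=\frac12\mathbf 1\{t'=t-1\}$. Also, $g_l$ is independent of $(x,\epsilon)$ and has lag-one autocovariance $1/2$. Hence $\mathbb E\Upsilon=\nu(n-1)/(4n)$.

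Each inner product involved is a centered Gaussian quadratic form with variance $O(n)$, so its fourth moment is $O(n^2)$. The whole expression therefore has variance $O(n\beta^2+1+\beta^2\nu^2)$. By Lemma S2 and (S2.6), the strong block contributes $O_P(\sqrt{Nn}\,\beta)$ to $U$.

Since $\Xi\to\infty$ and $N\ge\Xi/4$, Chebyshev's inequality gives
$$U=-N(\lambda+\mu\beta\nu/4)\{1+o_P(1)\}.$$

*Step 3: the posterior of $\theta$ given $\mathcal G_0$.* Put $h_*=U/(n\mathcal I)$. With probability tending to one,
$$|h_*|\asymp\frac{1+\beta\nu}{n\beta^2}\to0,\qquad Uh_*\asymp nM^2h_*^2\asymp\Xi.$$
In the variable $t=h/h_*$, Lemma S2 places $\log\prod_if_i$ between $Uh_*(t-Ct^2)$ and $Uh_*(t-ct^2)$.

The integral of $\prod_if_i$ over $t\in[1/(4C),1/(2C)]$ is at least $(4C)^{-1}e^{Uh_*/(8C)}$. Its integral outside $[1/(16C),2/c]$ is at most $2e^{Uh_*/(16C)}$. Thus, given $\mathcal G_0$, the posterior concentrates on $h\asymp h_*$.

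*Step 4: the false edge.* Consider the equation for $o_*$, and let $\hat\epsilon_\theta$ be its residual under the true support. By (E1), uniformly in $\theta$,
$$\hat a_\theta=M\frac{v(\theta)'v}{\|v(\theta)\|^2}+O\Big(\sqrt{\frac{\log n}n}\Big),\qquad g_*'\hat\epsilon_\theta=-\frac n2\hat a_\theta\,v_\perp'v(\theta)+O(\sqrt{n\log n}).$$
Here $g_*$ denotes the lagged column, and $v_\perp'v(\theta)=\mu h+O(h^2)$. For $h\asymp h_*$, adding $g_*$ lowers the minimum of $Q$ by at least
$$\frac{(g_*'\hat\epsilon_\theta)^2}{\|g_*\|^2+\tau^{-2}}\ge c\,\Xi-C\log n.$$
This minimum is $O(n)$, and $\Lambda$ increases by $O(\log n)$. By Lemma 1, $\log m_i$ increases by at least $c\Xi-C\log n$. Averaging over the posterior of Step 3 gives
$$\frac{\pi(\mathcal G_1\mid\mathcal Y)}{\pi(\mathcal G_0\mid\mathcal Y)}\ge\tfrac12\exp(c\Xi-CL_n)\to\infty,$$
with probability tending to one. ∎

#### S4.2. Proof of Theorem 3

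Apply Proposition S1 with $\nu=0$ and $\beta=s_n$. The hypotheses imply $ns_n^4L_n\to0$, so $\beta\log n\to0$. The left side of A4 equals $(N+1)^2/(4Nns_n^2)$. ∎

#### S4.3. Proof of Theorem 4

*Upper bounds.* Under the hypothesis of (a), or the first hypothesis of (c), every model in $\mathcal C_n$ eventually has $b_n\le\min(\bar b_n,\sqrt n)$. Indeed, if $\bar b_n>\sqrt n$, then (S2.1) gives $b_n\le C/\underline s_n^2=o(\sqrt n)$.

Hence A2 and A3 hold for the stated choices of $\rho_n$. In case (a), the bound (4.1) is $o(n/\psi_n^2)=o(\psi_n)$, so A4 holds too. Theorem 1 applies to every sequence of models in $\mathcal C_n$, which gives $\mathcal R_n\to1$.

*The term $\log p$.* We use the standard Fano argument for support recovery; see Wainwright (2009). Fix a quarterly variable $i$. For each $j\ne i$, take the model with $\Sigma_0=I$, $\theta_0=1/2$ and the single edge $a_{ij}=\underline s_n$. It belongs to $\mathcal C_n$, and its Kullback–Leibler divergence from white noise is at most $(n+1)\underline s_n^2$.

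By Fano's inequality, any randomized procedure has average success probability at most
$$\frac{(n+1)\underline s_n^2+\log2}{\log(k-1)}.$$
This completes (c). Drawing a graph from the posterior is such a procedure, so (b) follows when $\log p$ is the largest of the three terms of $\psi_n$.

*The other terms.* It suffices to argue along subsequences, so assume that $\log p$ is not the largest term. Then $\psi_n\le3\sqrt n$. Choose $t_n\to\infty$ with $t_n\le\log n$ and $n\underline s_n^2\le\psi_n/t_n^3$.

Suppose $\rho_n\ge\psi_n/t_n^2$. Take the single-edge model above, with $j$ quarterly. By Lemmas 1 and S1, the posterior odds of $\mathcal G_0$ to the empty graph are at most $\exp\{-\rho_n+Cn\underline s_n^2+O_P(1)\}$. This tends to zero in probability.

Suppose instead that $\rho_n<\psi_n/t_n^2$, so that $L_n=o(\psi_n/t_n)$. Use the construction of Section S4.1 with
$$\nu=\lfloor\min(\bar b_n,\sqrt n)\rfloor-2,\qquad n\beta^2=t_n^{1/2}\psi_n,\qquad N=\lfloor\beta^{-2}\rfloor.$$
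It uses $o(n)$ series, so it can be padded with white noise to dimensions $(k_1,k_2)$. Its coefficients exceed $\underline s_n$, because $\beta\ge\underline s_n$ and $\underline s_n=o(n^{-1/4})$. It therefore belongs to $\mathcal C_n$.

Either $\psi_n\asymp n^{1/3}$ or $\psi_n\asymp\nu$. In both cases,
$$\Xi\ge c\Big(\frac n{t_n\psi_n^2}+\frac{\nu^2}{t_n^{1/2}\psi_n}\Big)\ge\frac{c\psi_n}{t_n}.$$
All conditions of Proposition S1 hold, and (b) follows. ∎

## References

Babii, A., Ghysels, E. and Striaukas, J. (2022). Machine learning time series regressions with an application to nowcasting. *Journal of Business & Economic Statistics* **40**, 1094–1106.

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *The Annals of Statistics* **43**, 1535–1567.

Berger, J. O., Liseo, B. and Wolpert, R. L. (1999). Integrated likelihood methods for eliminating nuisance parameters. *Statistical Science* **14**, 1–28.

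Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *The Annals of Statistics* **43**, 1986–2018.

Chakraborty, N., Khare, K. and Michailidis, G. (2023). A Bayesian framework for sparse estimation in high-dimensional mixed frequency vector autoregressive models. *Statistica Sinica* **33**, 1629–1652.

Ghosh, S., Khare, K. and Michailidis, G. (2021). Strong selection consistency of Bayesian vector autoregressive models based on a pseudo-likelihood approach. *The Annals of Statistics* **49**, 1267–1299.

Ghosh, S., Khare, K. and Michailidis, G. (2023). The Bayesian nested lasso for mixed frequency regression models. *The Annals of Applied Statistics* **17**, 2279–2304.

Ghysels, E. (2016). Macroeconomics and the reality of mixed frequency data. *Journal of Econometrics* **193**, 294–314.

Hecq, A., Ternes, M. and Wilms, I. (2022). Hierarchical regularizers for mixed-frequency vector autoregressions. *Journal of Computational and Graphical Statistics* **31**, 1076–1090.

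Mogliani, M. and Simoni, A. (2021). Bayesian MIDAS penalized regressions: Estimation, selection, and prediction. *Journal of Econometrics* **222**, 833–860.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16**, 1–32.

Nickell, S. (1981). Biases in dynamic models with fixed effects. *Econometrica* **49**, 1417–1426.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* **18**, no. 82.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Transactions on Information Theory* **55**, 5728–5741.

Zheng, Y. (2022). An interpretable and efficient infinite-order vector autoregressive model for high-dimensional time series. *arXiv:2209.01172*.
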